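\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pref}{\psi_{\mathrm{ref}}}
\newcommand{\TCV}{T_{\mathrm{CV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\textbf{A universal critical value for CV-TMLE global tests with learned composite endpoints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trials with multiple endpoints can use cross-validated targeted maximum likelihood estimation (CV-TMLE) to learn a composite endpoint and test it on the same subjects. Under the global null the learned weights do not converge, and the usual theory fails. Forcing them to converge by shrinkage removes the benefit of learning under local alternatives, while a critical value that protects against every learner must grow with the number of folds. We show that neither cost is necessary when the weights maximize the signal-to-noise ratio and each fold is weighted by its training evidence. In the Gaussian experiment, the cross-validated statistic exceeds $t$ with probability at most $\exp(-t^2/4)$, for every number of folds, every number of endpoints, every correlation structure and every point of the composite null. The constant $4$ is optimal for each number of folds. The same inequality gives a lower confidence bound for the effect on the learned composite, and it holds asymptotically in nonparametric trials with $o(n^{1/3})$ endpoints. For leave-one-out validation with any fixed number of endpoints, multiplying the usual normal critical value by $\sqrt2$ controls the asymptotic Type~I error, and no smaller universal multiplier does.
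\end{abstract}

\noindent\textbf{Keywords:} CV-TMLE; global null hypothesis testing; multiple endpoints; data-adaptive target parameters; self-normalized inequalities

\section{Introduction}

\subsection{Learned composite endpoints in rare disease trials}

A rare disease trial often measures several endpoints because nobody knows in advance which will respond to treatment. A global test pools them to ask whether any has improved. Fixed weights, as in the test of \citet{obrien}, lose power when the benefit is unevenly distributed. \citet{zhou} therefore proposed to learn the weights. On each of $V$ training samples they find the convex combination of the $K$ endpoints with the largest estimated signal-to-noise ratio, and they estimate the effect on that combination from the held-out fold.

\subsection{The calibration problem under the global null}

When all effects vanish, every combination is optimal. The learned weights then stay random, the fold estimates stay dependent, and the normal critical value can be too small. \citet{zhou} restore validity by shrinking the weights toward a reference vector. Their Proposition~3 records the price: the local power of the stabilized test is exactly that of the test with the reference weights. In particular, a large local benefit on one endpoint goes undetected if it is offset in the reference composite.

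The underlying question remains open. How wrong can cross-validation be when the weights are left free? Does the error grow with the number of endpoints or folds?

\subsection{Why general results on cross-validation do not settle it}

For arbitrary learners the answer is discouraging. \citet{du} show that the worst-case upper tail of a $V$-fold statistic is $\exp\{-(1+o(1))t^2/(2V)\}$ as $t\to\infty$, and that simply choosing the best of many options attains it. Their general critical value at the one-sided $2.5\%$ level is $2.363\sqrt V$, which is $7.47$ for ten folds. Normal approximations need stability or locality \citep{bayle,austern,fava}, and learned endpoint weights need not satisfy either condition.

\subsection{Contribution and broader relevance}

We prove that maximizing the signal-to-noise ratio stabilizes itself. Whenever the cross-validated effect is positive, the weights from different folds are forced to be close to one another. From this deterministic fact we derive our main result, Theorem~\ref{thm:main}: in the Gaussian experiment, under the global null,
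\[
\Pr(T\ge t)\le \exp(-t^2/4)\qquad\text{for all }t>0,\ V\ge2,\ K\ge1 .
\]
The single critical value $3.85$ thus gives level $2.5\%$ for all $V$, $K$ and correlations. Under alternatives, the same inequality certifies a lower bound on the effect for the reported composite. Theorem~\ref{thm:trial} transfers both conclusions to CV-TMLE with estimated nuisance parameters. Theorem~\ref{thm:loo} finds the exact universal critical value for leave-one-out validation, which is $\sqrt2\,z_{1-\gamma}$ at level $\gamma$.

The argument is not specific to clinical endpoints. It applies whenever a direction is learned by projection onto a closed convex cone, and a variant covers all convex penalties.

Section~2 discusses earlier work. Sections~3 and~4 define the problem and the test. Section~5 contains the results and their proofs, and Section~6 states what is left open.

\section{Related work}

\subsection{Global testing methods}

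Without sample splitting, the maximized signal-to-noise ratio is the one-sided likelihood ratio statistic of \citet{kudo}. Its square can be compared with a chi-squared quantile whose degrees of freedom count the positive weights \citep{bartholomew,almohamad,cox}. We recover this conditional test as a limit of leave-one-out CV-TMLE. Our aim is to calibrate the cross-validated estimate, and we do not claim to dominate likelihood ratio tests in power.

\subsection{CV-TMLE and cross-validation without convergence}

Inference for data-adaptive target parameters ordinarily assumes that the estimated influence curve has a fixed limit \citep{vdl,hubbard}. One can avoid this assumption by using a single split \citep{kim} or by ordering the data \citep{luedtke}. Aggregated statistics can also be calibrated by subsampling \citep{guo}. \citet{he} simulate the non-normal limit of a cross-fitted heterogeneity test, for fixed dimension and number of folds.

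The closest work is that of \citet{du}. Besides the tail bound above, they find the worst-case inflation of the mean squared error, which is of order $V$. They note that for a learner that is linear in the data this inflation is at most $2$, as is familiar from degenerate U-statistics. They also show that a bound on the mean squared error does not by itself calibrate a test. Our learner is nonlinear, and our bound concerns the self-normalized tail. To our knowledge, no such bound free of both $V$ and $K$ was known.

\subsection{Gaussian and convex-analytic tools}

Our proof uses a nonlinear change of variables for Gaussian measure, a technique associated with \citet{ramer}. Monotonicity of convex penalized estimators underlies the variance bounds of \citet{bellec}. The leave-one-out analysis uses the classical radial law of a Gaussian projection onto a cone \citep{kudo,mccoy}, and conditions on a selected direction as in \citet{yang}. The new ingredient is a transformation that contracts the average of the folds and expands their contrasts, so that it never loses volume on the rejection region.

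\section{Defining the statistical estimation problem}

\subsection{Observed data and notation}

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$. Here $W$ holds baseline covariates, $A\in\{0,1\}$ is assigned with known probabilities $g_0(a\mid W)>0$, and $Y\in\R^K$ holds the endpoints, with larger values preferred. Write $\bar Q(a,W)=E(Y\mid A=a,W)$. The vector of average treatment effects and its efficient influence curve are
\begin{align*}
\psi&=E\{\bar Q(1,W)-\bar Q(0,W)\},\\
D^*&=\frac{2A-1}{g_0(A\mid W)}\{Y-\bar Q(A,W)\}+\bar Q(1,W)-\bar Q(0,W)-\psi .
\end{align*}
We assume that $\Sigma=\mathrm{Cov}(D^*)$ is nonsingular. Throughout, $|\cdot|$ is the Euclidean norm, $x_\pm=\max(\pm x,0)$, and $\bar\Phi$ is the standard normal survival function.

\subsection{Global null and weighted composite estimand}

The global null is $H_0:\psi_k\le0$ for all $k$. For $\alpha$ in the simplex $\Delta^{K-1}$, the composite $\alpha^\top Y$ has effect $\psi_\alpha=\alpha^\top\psi$ and efficient variance $\sigma_\alpha^2=\alpha^\top\Sigma\alpha$. We want to test $H_0$ and, on rejection, to report a composite $\hat\alpha$ with a lower bound on $\psi_{\hat\alpha}$.

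\section{Proposed testing framework}

\subsection{Data-adaptive weight estimation}

Divide the sample into $V\ge2$ folds of size $m=n/V$, and put $N=V-1$. For fold $v$, let $\tilde\psi_v$ and $\hat\Sigma_v$ be the training estimates of $\psi$ and $\Sigma$. Let $\hat\psi_v$ be the vector of endpoint-specific estimates targeted on the validation fold. Anticipated effects may be supplied as a fixed vector $\pref\ge0$, with default zero. Define
\begin{equation}\label{eq:beta}
\hat\beta_v=\argmax_{\beta\ge0}\Bigl\{N\sqrt m\,\beta^\top(\tilde\psi_v+\pref)-\tfrac12\beta^\top\hat\Sigma_v\beta\Bigr\}.
\end{equation}
Write $\hat\beta_v=\omega_v\alpha_v$ with $\omega_v\ge0$ and $\alpha_v\in\Delta^{K-1}$. When $\pref=0$, optimizing first over the scale shows that $\alpha_v$ can be taken to be the unshrunk weight vector of \citet{zhou}, and that $\omega_v$ is proportional to $(\alpha_v^\top\tilde\psi_v)_+/\alpha_v^\top\hat\Sigma_v\alpha_v$.

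\subsection{Fold-weighted CV-TMLE}

\citet{zhou} average the folds equally. We average them with the weights $\omega_v$. Set
\[
\hat U=\sqrt m\sum_v\hat\beta_v^\top\hat\psi_v,\qquad
\hat Q=\sum_v\hat\beta_v^\top\hat\Sigma_v\hat\beta_v,\qquad
\hat s=\max(1,\hat Q^{1/2}),\qquad \TCV=\hat U/\hat s .
\]
The floor in $\hat s$ only guards against a vanishing denominator. Apart from it, $\TCV$ is the usual Wald statistic when the $\hat\beta_v$ agree.

\begin{algorithm}[ht]
\caption{Fold-weighted CV-TMLE at level $\gamma<1/2$}
\begin{algorithmic}[1]
\State Compute $\hat\beta_v$ and $\hat\psi_v$ for each fold, and form $\TCV$.
\State Set $t_\gamma=2\sqrt{\log(1/\gamma)}$. For the leave-one-out version of Section~\ref{sec:loo}, set $t_\gamma=\sqrt2\,z_{1-\gamma}$.
\State Reject $H_0$ if $\TCV\ge t_\gamma$.
\State On rejection, put $\Omega=\sum_v\omega_v$ and report the composite $\hat\alpha=\sum_v\hat\beta_v/\Omega$, the estimate $\hat U/(\sqrt m\,\Omega)$ and the lower bound $L=(\hat U-t_\gamma\hat s)/(\sqrt m\,\Omega)$.
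\end{algorithmic}
\end{algorithm}

The target of $\hat U$ is $\hat\Psi=\sqrt m\sum_v\hat\beta_v^\top\psi$. The event that the algorithm rejects and $\psi_{\hat\alpha}\le L$ is exactly
\begin{equation}\label{eq:error}
\{\hat U-\hat\Psi_+\ge t_\gamma\hat s\}.
\end{equation}
Under $H_0$ we have $\hat\Psi_+=0$, so \eqref{eq:error} is then the event of a Type~I error. Bounding its probability controls the test and the confidence statement together.

\section{Theoretical properties}

We first work with exactly normal fold estimates and known covariance, where the results are nonasymptotic. We then return to the trial, and finally consider power.

\subsection{The Gaussian experiment and self-stabilization}

Let $Z_1,\dots,Z_V$ be independent $N(\mu,I_K)$ vectors. Let $C\subseteq\R^K$ be a closed convex cone with Euclidean projection $\Pi$, and let $\zeta$ satisfy $\ip w\zeta\ge0$ for all $w\in C$. Define
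\begin{gather*}
x_v=\zeta+\sum_{j\ne v}Z_j,\qquad w_v=\Pi x_v,\\
U=\sum_v\ip{w_v}{Z_v},\qquad \Psi=\sum_v\ip{w_v}{\mu},\qquad Q=r^2=\sum_v|w_v|^2,
\end{gather*}
and put $s=\max(1,r)$ and $T=U/s$. This is the procedure of Section~4 in the coordinates $w=\Sigma^{1/2}\beta$, with
\begin{equation}\label{eq:dict}
C=\Sigma^{1/2}[0,\infty)^K,\qquad \mu=\sqrt m\,\Sigma^{-1/2}\psi,\qquad \zeta=N\sqrt m\,\Sigma^{-1/2}\pref .
\end{equation}
We use three standard properties of $\Pi$ \citep{bauschke}.
\begin{itemize}
\item[(F1)] $|\Pi x-\Pi x'|^2\le\ip{\Pi x-\Pi x'}{x-x'}$.
\item[(F2)] $\Pi$ is the $1$-Lipschitz gradient of a convex function. Almost everywhere it therefore has a symmetric Jacobian with eigenvalues in $[0,1]$.
\item[(F3)] $w=\Pi x$ if and only if $w\in C$, $\ip w{x-w}=0$, and $\ip{w'}{x-w}\le0$ for all $w'\in C$.
\end{itemize}
Stack the folds into vectors $Z,x,w\in\R^{KV}$, repeating $\mu$ and $\zeta$ in each block when needed. Let $H$ be the orthogonal projection that replaces each block by the average of the blocks. Then $x=\zeta+(VH-I)Z$, an invertible affine function of $Z$. Define the observed \emph{optimism}
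\[
R=\ip{Hw}{Z}-U .
\]
It is the gain from evaluating the averaged weights on all the data instead of cross-validating them.

\begin{lemma}[Self-stabilization]\label{lem:self}
For all $Z$, we have $|(I-H)w|^2\le R$ and $VR\le Q-NU$.
\end{lemma}

\begin{proof}
Since $(I-H)x=-(I-H)Z$, property (F1) gives
\[
R=\ip{(I-H)w}{x}=\frac1V\sum_{j<v}\ip{w_j-w_v}{x_j-x_v}
\ge\frac1V\sum_{j<v}|w_j-w_v|^2=|(I-H)w|^2 .
\]
By (F3), $Q=\ip wx=\ip w\zeta+V(U+R)-U\ge NU+VR$.
\end{proof}

Thus, whenever $U\ge0$, variation between folds accounts for at most a fraction $1/V$ of $Q$. The same two properties bound the mean squared error without any normality.

\begin{proposition}[Second moment]\label{prop:var}
Suppose only that the $Z_v$ are independent, with mean $\mu$ and covariance at most $I_K$. Then $E(U-\Psi)^2\le E(2Q-N\Psi)$. In particular, $E(U-\Psi)^2\le2EQ$ when no endpoint is harmed.
\end{proposition}

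\begin{proof}
Put $\varepsilon_v=Z_v-\mu$. For $j\ne v$, let $w_{jv}=\Pi(x_v-\varepsilon_j)=\Pi(x_j-\varepsilon_v)$, which depends on neither $Z_j$ nor $Z_v$. The usual leave-two-out argument, by conditional centering, gives
\begin{align*}
E\ip{w_v}{\varepsilon_v}\ip{w_j}{\varepsilon_j}
&=E\ip{w_v-w_{jv}}{\varepsilon_v}\ip{w_j-w_{jv}}{\varepsilon_j}\\
&\le\tfrac12E|w_v-w_{jv}|^2+\tfrac12E|w_j-w_{jv}|^2 .
\end{align*}
By (F1), $E|w_v-w_{jv}|^2\le E\ip{w_v-w_{jv}}{\varepsilon_j}=E\ip{w_v}{\varepsilon_j}$. The off-diagonal terms of $E(U-\Psi)^2$ therefore sum to at most $\sum_vE\ip{w_v}{x_v-\zeta-N\mu}\le E(Q-N\Psi)$. The diagonal terms sum to at most $EQ$.
\end{proof}

\subsection{Type~I error control for any number of folds and endpoints}

\begin{theorem}[Universal tail bound]\label{thm:main}
In the Gaussian experiment, for all $V\ge2$, $K\ge1$, $C$, $\zeta$ and $\mu$, and all $t>0$,
\[
\Pr(U-\Psi_+\ge ts)\le\exp(-t^2/4).
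\]
\end{theorem}

We will map the event injectively into the sample space, so that the Gaussian density increases by a factor of at least $\exp(t^2/4)$ and volume does not decrease. Two lemmas are needed. The second is elementary and is proved in the Appendix.

\begin{lemma}\label{lem:det}
If $M$ is symmetric positive definite and $J$ is symmetric with eigenvalues in $[0,1]$, then $\det\{I+(M-I)J\}\ge\exp\tr(J\log M)$.
\end{lemma}

\begin{proof}
Let $B$ be the isometry obtained by stacking $(I-J)^{1/2}$ on $J^{1/2}$, and let $M_1=\mathrm{diag}(I,M)$. The determinant equals that of $I+J^{1/2}(M-I)J^{1/2}=B^\top M_1B$. Take an orthonormal eigenbasis $(e_i)$ of this matrix. Jensen's inequality gives $\log\ip{Be_i}{M_1Be_i}\ge\ip{Be_i}{(\log M_1)Be_i}$. Sum over $i$.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\tau\ge0$, $a=e^{-N\tau}$, $b=e^\tau$ and $u=2N(b-a)/V$. If $u\le1$, then
\[
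\textup{(i)}\ \ b+Na\le Ve^{u\tau},\qquad
\textup{(ii)}\ \ (N+u)(1-a^2)-N^2(1-u)(b^2-1)\ge Vu^2/2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: A family of shifts.}
For $\tau\ge0$, take $a,b$ as in Lemma~\ref{lem:scalar} and put $\rho=(1-a)/N$ and $\lambda=b-1$. Then $0\le\rho\le\tau\le\lambda$. Define
\[
h=\rho Hw+\lambda(I-H)w,\qquad M=aH+b(I-H).
\]
Replacing $Z$ by $Z-h$ replaces $x$ by
\begin{equation}\label{eq:y}
y=x+(M-I)w .
\end{equation}
The matrix $\log M=\tau(I-VH)$ has zero diagonal blocks, whereas the Jacobian $J=\partial w/\partial x$ is block diagonal. Hence
\begin{equation}\label{eq:trace}
\tr(J\log M)=0 .
\end{equation}
Let $\varphi$ be the density of $Z$, and put $c=\{b^2-(1+\rho)^2\}/2\ge0$. We have $\ip{Hw}{Z-\mu}=U+R-\Psi$ and $\ip{(I-H)w}{Z-\mu}=-R$. The first inequality of Lemma~\ref{lem:self} now gives
\begin{align}
\log\frac{\varphi(Z-h)}{\varphi(Z)}
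&=\rho(U-\Psi)-(\lambda-\rho)R-\frac{\rho^2}2Q-\frac{\lambda^2-\rho^2}2|(I-H)w|^2\notag\\
&\ge\rho(U-\Psi)-\frac{\rho^2}2Q-cR. \label{eq:lr}
\end{align}

\emph{Step 2: Choice of the shift.}
Put $\kappa=Vt/2$. For $r>0$, let $\tau=\tau(r)>0$ be the unique solution of $b-a=\kappa/r$. It is a smooth function of $r$, and the number $u$ in Lemma~\ref{lem:scalar} equals $Nt/r$.

On $\mathcal E=\{U-\Psi_+\ge ts\}$ we have $r>0$, $U\ge tr$ and $U-\Psi\ge tr$. By Lemma~\ref{lem:self},
\begin{equation}\label{eq:onE}
0\le V|(I-H)w|^2\le VR\le r^2(1-u)\qquad\text{on }\mathcal E .
\end{equation}
In particular $u\le1$ there. By \eqref{eq:lr} and Lemma~\ref{lem:scalar}(ii), on $\mathcal E$,
\begin{align}
\log\frac{\varphi(Z-h)}{\varphi(Z)}
&\ge r^2\Bigl\{\frac{\rho u}N-\frac{\rho^2}2-\frac{c(1-u)}V\Bigr\}\notag\\
&=\frac{r^2}{2VN^2}\bigl\{(N+u)(1-a^2)-N^2(1-u)(b^2-1)\bigr\}
\ge\frac{r^2u^2}{4N^2}=\frac{t^2}4. \label{eq:gain}
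\end{align}

\emph{Step 3: Injectivity on $\{r>0\}$.}
Write $f=w/r$, $\nu=x-w$ and $\ell=rb$. Since $ra=\ell-\kappa$ and $ab^N=1$,
\begin{equation}\label{eq:ell}
\ell>\kappa,\qquad(\ell-\kappa)\ell^N=r^V .
\end{equation}
So $\ell$ is strictly increasing in $r$. Equation \eqref{eq:y} becomes $y=\ell f-\kappa Hf+\nu$.

Suppose that two points, indexed by $1$ and $2$, have the same image. By (F3), $\ip{f_1-f_2}{\nu_1-\nu_2}\ge0$. As $f_1$ and $f_2$ are unit vectors,
\[
0=\ip{f_1-f_2}{y_1-y_2}\ge\Bigl(\frac{\ell_1+\ell_2}2-\kappa\Bigr)|f_1-f_2|^2 .
\]
Thus $f_1=f_2$. Taking the inner product of $y_1=y_2$ with this common vector gives $\ell_1=\ell_2$. It follows that $r_1=r_2$ and $\nu_1=\nu_2$, so the two points coincide.

\emph{Step 4: The Jacobian.}
By (F3), moving $x$ to $x+\epsilon w$ moves $w$ to $(1+\epsilon)w$ for $\epsilon>-1$. At a point of differentiability we therefore have $Jf=f$. Hence $\nabla r=f$ and $\partial f/\partial x=J_0/r$, where $J_0=J-ff^\top$. The matrix $J_0$ is symmetric, has eigenvalues in $[0,1]$, and satisfies $J_0f=0$. Differentiating $y=x+(\ell-r)f-\kappa Hf$, with $\ell'=d\ell/dr$, gives
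\[
\frac{\partial y}{\partial x}=I+(\ell'-1)ff^\top+(M-I)J_0
=\{I+(M-I)J_0\}\{I+(\ell'-1)ff^\top\}.
\]
The second factor has determinant $\ell'$, and \eqref{eq:ell} gives
\[
\ell'=\frac{Vab}{b+Na}=\frac{Ve^{-(N-1)\tau}}{b+Na}.
\]
For the first factor, \eqref{eq:trace} and \eqref{eq:onE} show that, on $\mathcal E$,
\[
\tr(J_0\log M)=-\ip f{(\log M)f}=\tau\{N-V|(I-H)f|^2\}\ge\tau(N-1+u).
\]
Lemmas~\ref{lem:det} and~\ref{lem:scalar}(i) yield
\begin{equation}\label{eq:jac}
\det\frac{\partial y}{\partial x}\ge\frac{Ve^{u\tau}}{b+Na}\ge1
\qquad\text{almost everywhere on }\mathcal E .
\end{equation}

\emph{Step 5: Change of variables.}
The map $Z\mapsto Z-h$ is affinely conjugate to $x\mapsto y$. It is therefore injective and locally Lipschitz on the open set $\{r>0\}$, and it has the same Jacobian determinant. By the area formula, \eqref{eq:gain} and \eqref{eq:jac},
\[
1\ge\int_{\mathcal E}\varphi(Z-h)\det\frac{\partial y}{\partial x}\,dZ\ge e^{t^2/4}\Pr(\mathcal E).\qedhere
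\]
\end{proof}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\mu=\zeta=0$ and $t>0$.
\begin{itemize}
\item[(a)] For each $V\ge2$, the supremum of $\Pr(T\ge t)$ over $K$ and the cones \eqref{eq:dict} is at least $\bar\Phi(t/\sqrt2)$. Hence the constant $4$ in Theorem~\ref{thm:main} cannot be reduced.
\item[(b)] If $C$ is replaced by the union of the nonnegative coordinate axes, so that each fold selects one endpoint, the supremum of $\Pr(T\ge t)$ over $V$ and $K$ is $1$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Take $\Sigma=I-(1-\epsilon^2)\mathbf 1\mathbf 1^\top/K$. As $\epsilon\downarrow0$, the cones increase and their union has closure $\{w:\mathbf 1^\top w\ge0\}$. The projections, and hence $T$, converge pointwise to those for this half-space. After a rotation, its first $K-1$ coordinates are unconstrained. As $K\to\infty$,
\[
U=\sum_{k<K}\sum_{j\ne v}Z_{jk}Z_{vk}+O_P(1),\qquad Q=VNK\{1+o_P(1)\}.
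\]
The inner sums, taken over ordered pairs, are independent and identically distributed with mean zero and variance $2VN$. So $T$ converges in law to $N(0,2)$.

(b) Fix $K$, let $V\to\infty$, and put $S=V^{-1/2}\sum_vZ_v\sim N(0,I_K)$ and $S_*=\max_kS_k$. Since $\max_v|Z_v|=o_P(\sqrt V)$, all folds select the maximizing coordinate on $\{S_*>0\}$, apart from an event of vanishing probability. There $U/V=S_*^2-1+o_P(1)$ and $Q/V^2=S_*^2+o_P(1)$, so $T=S_*-1/S_*+o_P(1)$. Now let $K\to\infty$.
\end{proof}

By part (a), the uncorrected test at nominal level $2.5\%$ has worst-case size above $8\%$. Part (b) shows that the bound comes from optimizing over all convex combinations. Weighting the folds is not enough.

Other forms of shrinkage are covered by the next inequality, in which the observed optimism is added to the nominal variance.

\begin{proposition}[Convex penalties]\label{prop:prox}
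Let $g$ be any proper closed convex function, and replace $\Pi x_v$ by $w_v=\argmax_w\{\ip w{x_v}-|w|^2/2-g(w)\}$. For all $\mu$ and $0\le\rho<1/V$,
\[
E\exp\Bigl\{\rho(U-\Psi)-\frac{\rho^2}2\Bigl(Q+\frac{VR}{1-V\rho}\Bigr)\Bigr\}\le1 .
\]
\end{proposition}

\begin{proof}
Proximal maps satisfy (F1) and (F2). So the first inequality of Lemma~\ref{lem:self} and Step~1 above remain valid. Use the constant $\tau$ for which $a=1-N\rho$. For two points $x,x'$, (F1) gives $\ip{w-w'}{y-y'}\ge\ip{w-w'}{M(w-w')}$. Hence $y=y'$ implies $w=w'$ and then $x=x'$. The Jacobian determinant is at least $1$ by Lemma~\ref{lem:det} and \eqref{eq:trace}. By the area formula, the exponential of the right side of \eqref{eq:lr} has mean at most $1$.

It remains to bound $2c=(1-N\rho)^{-2/N}-(1+\rho)^2$. Its power series begins with $V\rho^2$, and the cubic coefficient is $2V(V+1)/3\le V^2$. Later coefficients have successive ratios $(2+kN)/(k+1)\le V$. So $2c\le V\rho^2/(1-V\rho)$.
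\end{proof}

\subsection{Validity in randomized trials}

Let $P_{n,v}$ and $P^1_{n,v}$ be the training and validation empirical measures. The distribution $P_0$ and the number of endpoints may vary with $n$.

\begin{assumption}[Moments and dimension]\label{as:mom}
$V$ is fixed, $K^3/n\to0$, and $n\pref^\top\Sigma^{-1}\pref=O(K)$. For a constant $M_4$ and all $\beta\in\R^K$, we have $E(\beta^\top D^*)^4\le M_4(\beta^\top\Sigma\beta)^2$.
\end{assumption}

\begin{assumption}[Endpoint-specific estimation]\label{as:lin}
For each $v$, the following are $o_P(K^{-1/2})$:
\begin{gather*}
\sqrt n\,|\Sigma^{-1/2}(\hat\psi_v-\psi-P^1_{n,v}D^*)|,\qquad
\sqrt n\,|\Sigma^{-1/2}(\tilde\psi_v-\psi-P_{n,v}D^*)|,\\
\|\Sigma^{-1/2}\hat\Sigma_v\Sigma^{-1/2}-I\|_{\mathrm{op}} .
\end{gather*}
\end{assumption}

For fixed $K$ and $\Sigma$, Assumption~\ref{as:lin} is the usual asymptotic linearity of the TMLEs together with consistent covariance estimation. Nothing is assumed about the size of $\psi$ or the convergence of the weights.

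\begin{theorem}[Validity of CV-TMLE]\label{thm:trial}
Along every sequence satisfying Assumptions~\ref{as:mom} and~\ref{as:lin}, and for every $t>0$,
\[
\limsup_n\Pr(\hat U-\hat\Psi_+\ge t\hat s)\le\exp(-t^2/4).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Coupling.}
We use the following result of \citet{bonis}. If $X\in\R^K$ is centered with identity covariance, the quadratic Wasserstein distance between $N(0,I_K)$ and the normalized sum of $m$ independent copies of $X$ is at most a universal constant times $m^{-1/2}K^{1/4}\|E(XX^\top|X|^2)\|_{\mathrm{HS}}^{1/2}$.

For $X=\Sigma^{-1/2}D^*$, the Cauchy--Schwarz inequality bounds the operator norm of that matrix by $M_4K$. The distance is therefore $O(K/\sqrt n)=o(K^{-1/2})$. Put $\hat Z_v=\sqrt m\,\Sigma^{-1/2}\hat\psi_v$ and $\hat x_v=N\sqrt m\,\Sigma^{-1/2}(\tilde\psi_v+\pref)$. Coupling the folds separately, we obtain a Gaussian experiment with parameters \eqref{eq:dict} such that
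\[
|\hat Z-Z|+|\hat x-x|=o_P(K^{-1/2}).
\]

\emph{Step 2: Perturbation of the weights.}
Put $\hat w_v=\Sigma^{1/2}\hat\beta_v$ and $S_v=\Sigma^{-1/2}\hat\Sigma_v\Sigma^{-1/2}$. Adding the first-order conditions for $\hat w_v$ and $w_v$ over $C$ gives
\[
\ip{\hat w_v-w_v}{S_v(\hat w_v-w_v)}\le\ip{\hat w_v-w_v}{\hat x_v-x_v+(I-S_v)w_v}.
\]
Thus $|\hat w-w|=o_P(s/\sqrt K)$. Since $|Z-\mu|=O_P(\sqrt K)$, it follows that
\[
\hat Q-Q=o_P(s^2/\sqrt K),\qquad \hat s/s\to_P1,\qquad \hat U-\hat\Psi=U-\Psi+o_P(s).
\]

\emph{Step 3: The target.}
Let $\xi=x-N\mu$, so that $|\xi|=O_P(\sqrt K)$. Because $Q=\ip wx$ and $\hat Q=\ip{\hat w}{\hat x}$, we have $N\Psi=Q-\ip w\xi$ and $N\hat\Psi=\hat Q-\ip{\hat w}{\hat x-N\mu}$. Hence
\begin{equation}\label{eq:target}
\hat\Psi-\Psi=o_P(s+s^2/\sqrt K).
\end{equation}
If $\Psi<0$, then $r\le|\xi|$, and the error in \eqref{eq:target} is $o_P(s)$. In all cases, therefore, $\Psi_-\le\hat\Psi_-+o_P(s)$. Consequently
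\[
\hat U-\hat\Psi_+=\hat U-\hat\Psi-\hat\Psi_-\le U-\Psi_++o_P(s).
\]
Apply Theorem~\ref{thm:main} at $t'<t$, and let $t'\uparrow t$.
\end{proof}

\subsection{The exact universal constant for leave-one-out validation}\label{sec:loo}

Let $\hat\psi$ be the vector of endpoint-specific CV-TMLEs. Let $\hat D_i$ be the estimated influence curve values, centered to sum to zero, and put $\hat\Sigma=n^{-1}\sum_i\hat D_i\hat D_i^\top$. The leave-one-out version applies Section~4 with $V=n$, $\pref=0$ and
\[
\hat\psi_i=\hat\psi+\hat D_i,\qquad \tilde\psi_i=\hat\psi-\hat D_i/(n-1),\qquad \hat\Sigma_i=\hat\Sigma .
\]
It requires no refitting of outcome regressions.

\begin{theorem}[Leave-one-out]\label{thm:loo}
Let $K$ be fixed and $\Sigma$ be a fixed positive definite matrix. Consider a sequence of distributions with $\sqrt n\,\psi\to\varepsilon\in[-\infty,\infty)^K$. Suppose that $\sqrt n(\hat\psi-\psi)\to_dN(0,\Sigma)$, $\hat\Sigma\to_P\Sigma$ and $\max_i|\hat D_i|=o_P(\sqrt n)$. Then, for every $t>0$,
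\[
\lim_n\Pr(\hat U-\hat\Psi_+\ge t\hat s)\le\bar\Phi(t/\sqrt2).
\]
The supremum of the left side over $K$, with $\varepsilon=0$ and $\Sigma=I$, equals the right side.
\end{theorem}

Every null sequence has a subsequence along which $\sqrt n\,\psi$ converges in this sense. The theorem therefore covers the whole composite null, as well as local alternatives.

\begin{proof}
\emph{Step 1: The limit.}
The vector $\hat\beta_i/\sqrt n$ maximizes $\beta^\top z_{n,i}-\beta^\top\hat\Sigma\beta/2$ over $\beta\ge0$, where $z_{n,i}=\{(n-1)\hat\psi-\hat D_i\}/\sqrt n$. The positive parts of the $z_{n,i}$, and hence these maximizers, are $O_P(1)$ uniformly in $i$. A positive $k$th weight requires $(z_{n,i})_k=(\hat\Sigma\beta)_k$. With probability tending to one, coordinates with $\varepsilon_k=-\infty$ thus receive no weight in any fold. We delete them.

Now $\sqrt n\,\hat\psi\to_dz\sim N(\varepsilon,\Sigma)$. Almost surely, the maximizer at $(z,\Sigma)$ has support $\cA$ exactly when
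\begin{equation}\label{eq:kkt}
\Sigma_{\cA\cA}^{-1}z_\cA>0,\qquad z_{\cA^c}-\Sigma_{\cA^c\cA}\Sigma_{\cA\cA}^{-1}z_\cA<0 .
\end{equation}
These inequalities are strict. So with probability tending to one, all folds have the same support $\cA$ as the maximizer at $(\sqrt n\,\hat\psi,\hat\Sigma)$. If $\cA$ is empty, then $\hat U=\hat\Psi=0$. Otherwise put $d=|\cA|$ and $\hat r^2=n\hat\psi_\cA^\top\hat\Sigma_{\cA\cA}^{-1}\hat\psi_\cA$. Substituting $\hat\beta_{i,\cA}=\hat\Sigma_{\cA\cA}^{-1}\{(n-1)\hat\psi_\cA-\hat D_{i,\cA}\}$ gives
\[
\hat U=(n-1)\hat r^2-nd,\qquad \hat Q=(n-1)^2\hat r^2+nd,\qquad
\hat\Psi=n(n-1)\hat\psi_\cA^\top\hat\Sigma_{\cA\cA}^{-1}\psi_\cA .
\]
For the rest of this proof, put $y=\Sigma_{\cA\cA}^{-1/2}z_\cA$, $r=|y|$ and $\delta=\ip{y/r}{\Sigma_{\cA\cA}^{-1/2}\varepsilon_\cA}$. Then $(\hat U-\hat\Psi_+)/\hat s$ converges in law to
\[
X=r-d/r-\delta_+,
\]
with $X=0$ when $\cA$ is empty.

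\emph{Step 2: The conditional law.}
For a fixed set $\cA$, the first condition in \eqref{eq:kkt} involves only the direction $y/r$, and the second is independent of $y$. Given the support and the direction, $r$ thus has density proportional to $r^{d-1}\exp(-r^2/2+\delta r)$. This law is stochastically increasing in $\delta$. It suffices to bound the conditional tail of $X$ when $\delta\ge0$.

\emph{Step 3: The tail.}
Let $p_X$ be the conditional density of $X$. We have $dX/dr=1+d/r^2$, and $X\ge0$ implies $r^2\ge d$. For $X\ge0$,
\[
\frac{d}{dr}\log\bigl\{p_X(X)e^{X^2/4}\bigr\}
=-\frac X2\Bigl(1-\frac d{r^2}\Bigr)-\frac{r^2-d}{r(r^2+d)}\le0 .
\]
The ratio of $p_X$ to the $N(0,2)$ density is thus nonincreasing on $[0,\infty)$. Hence $\Pr(X\ge t)\le2\Pr(X\ge0)\,\bar\Phi(t/\sqrt2)$.

It remains to show that $\Pr(X\ge0)\le1/2$. Let $r_0>0$ solve $r_0^2-\delta r_0=d$. Then $X\ge0$ exactly when $\eta=\log(r/r_0)\ge0$. The density of $\eta$ is proportional to $e^{-G(\eta)}$, where $G'(\eta)=r_0^2e^{2\eta}-\delta r_0e^\eta-d$. For $\eta\ge0$,
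\[
G'(\eta)+G'(-\eta)=2r_0^2\cosh2\eta-2\delta r_0\cosh\eta-2d\ge2d(\cosh\eta-1)\ge0 .
\]
So $G(\eta)\ge G(-\eta)$ for $\eta\ge0$, as required.

\emph{Step 4: Sharpness.}
If $\varepsilon=0$ and $\Sigma=I$, then $d$ is binomial with parameters $K$ and $1/2$, and $r^2\sim\chi^2_d$ given $d$. Hence $X=(r^2-d)/r\to_dN(0,2)$ as $K\to\infty$.
\end{proof}

For small $K$, the proof supplies a less conservative rule. Step~1 shows that $\TCV=\hat r-d/\hat r+o_P(1)$ when $d\ge1$. By Step~2, the test of $H_0$ keeps its level if $\TCV$ is compared with $q_d-d/q_d$, where $q_d^2$ is the upper $\gamma$ quantile of $\chi^2_d$. At $\gamma=0.025$ these critical values are $1.80$ for $d=1$ and $1.98$ for $d=2$, and they approach $2.77$ as $d\to\infty$. This rule is asymptotically the conditional chi-squared test of Section~2.1.

\subsection{Power under alternatives}

Let $\Delta=\sqrt V\,|\Pi\mu|$. Under \eqref{eq:dict}, this equals $\sqrt n\,(\max_\alpha\psi_\alpha/\sigma_\alpha)_+$, the noncentrality of the Wald test with oracle weights.

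\begin{proposition}[Power]\label{prop:power}
In the Gaussian experiment with $V$ fixed and $\zeta=0$, we have $T\to_P\infty$ if either
\begin{itemize}
\item[(a)] $\Delta/K^{1/2}\to\infty$, or
\item[(b)] $\mu\in C$ and $\Delta/K^{1/4}\to\infty$.
\end{itemize}
Under Assumptions~\ref{as:mom} and~\ref{as:lin}, with $\pref=0$, the same holds for $\TCV$.
\end{proposition}

\begin{proof}
(a) The vectors $NZ-x$ and $x-N\mu$ are centered and have norm $O_P(\sqrt K)$. Since $NU=Q+\ip w{NZ-x}$ and $\Pi$ is $1$-Lipschitz,
\begin{equation}\label{eq:pow}
NU\ge r\{r-O_P(\sqrt K)\},\qquad r\ge N\Delta-O_P(\sqrt K).
\end{equation}

(b) By (F3), $\ip{w_v}\mu\ge\ip{x_v}\mu$, so $EU=E\Psi\ge N\Delta^2$. Also $r\le N|Z|$ and $|\nabla_ZU|\le2N|Z|$. By the Gaussian Poincar\'e inequality, both $\mathrm{Var}(U)$ and $EQ$ are $O(K+\Delta^2)=o(\Delta^4)$.

For the trial, \eqref{eq:pow} gives $s/\sqrt K=O_P(1+T_+)$. Step~2 of the proof of Theorem~\ref{thm:trial} and \eqref{eq:target} then give $\TCV=T+o_P(1+|T|)$.
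\end{proof}

For fixed $K$, part (a) shows that local power approaches one along every ray of alternatives. This includes rays on which the stabilized test of \citet{zhou} has local power at most $\gamma$. Part (b) applies to uncorrelated endpoints of which none is harmed, and $K^{1/4}$ is the minimax detection rate for that problem \citep{wei}. By comparison, when one of $K$ uncorrelated standardized endpoints carries all the benefit, equal weights need $\Delta$ of order $K^{1/2}$.

\section{Conclusion}

Learned composite weights need not converge for CV-TMLE to support a valid global test and a confidence statement about the reported composite. When the weights maximize the signal-to-noise ratio over a convex cone and the folds are weighted by their training evidence, dependence between folds costs a factor of two in the tail exponent. For arbitrary learners the factor is $V$.

The results have three limitations. First, for finite $V$ we have only located the worst-case null tail between $\bar\Phi(t/\sqrt2)$ and $\exp(-t^2/4)$. We do not know whether the lower bound is exact, as it is in the leave-one-out limit. Second, for non-Gaussian data with $K$ of order $n^{1/3}$ or larger, we have proved only the second-moment bound, with known covariance. Third, the theorems concern the fold-weighted statistic and do not cover equal averaging of the folds.

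In practice the universal constants are conservative when there are few endpoints, and the conditional rule of Section~\ref{sec:loo} is then preferable. The guarantees with estimated covariance are asymptotic, so their accuracy in very small trials should be checked by simulation at the design stage.

\appendix
\section{Proof of Lemma~\ref{lem:scalar}}

Put $p=2-a-b$ and $q=a^2+Nb^2-V$. Since $ab^N=1$, the arithmetic--geometric mean inequality gives $q\ge0$.

If $N\ge2$, then $b-a\le V/(2N)\le3/4$ and $a\le b^{-2}$, which forces $b\le3/2$. By convexity, $b+b^{-2}\le2$ on $[1,3/2]$. Thus $p\ge0$ and $V-b-Na=p+(N-1)(1-a)\ge0$, which proves (i).

If $N=1$, then $u=2\sinh\tau$ and $a+b=2\cosh\tau\le2e^{\tau^2/2}\le2e^{u\tau}$, which proves (i). Here $V-b-Na=p$. In both cases, therefore, $p(V-b-Na)\ge0$.

For (ii), the left side minus the right side is $\Gamma=uk-Nq-Vu^2/2$, where
\[
k=1-a^2+N^2(b^2-1)=Vu(a+b)/2+(N-1)q .
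\]
Differentiation in $\tau$ gives $u'=2N(b+Na)/V>0$, $k'=2N(q+V)$ and $q'=Vu(a+b)$. Hence
\[
\Gamma'=Nu\,p\,(V-b-Na)+\{(N-1)u'+2Nu\}\,q\ge0
\]
as long as $u\le1$. Since $u$ increases with $\tau$ and $\Gamma=0$ at $\tau=0$, (ii) follows. \qed

\end{document}
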